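# Instance-Optimal Sparse PCA under Every Pattern of Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse PCA when the matrix may have full rank and only an arbitrary fixed set of its entries is observed. Let $\kappa$ bound the non-leading eigenvalues and the noise. We give a polynomial-time algorithm that, for every pattern and every leading eigenvector, makes at most four times as many support errors as are unavoidable at level $5\kappa$. It also certifies its accuracy from the data. A second algorithm estimates the absolute loadings optimally for all metric losses at once, up to a logarithmic factor in $\kappa$. Neither result assumes connectivity, regularity or incoherence. For flat eigenvectors, the difficulty of the problem is described by a relative of the Lovász theta function, and optimal expanders turn out to be the worst patterns of their degree. As a by-product, we obtain an approximation algorithm and a hardness theorem for rank-one approximation of an incomplete matrix in spectral norm.

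## 1 Introduction

Sparse PCA seeks the few variables that carry the leading eigenvector of a matrix. For complete data, there are guarantees for general covariance matrices (Lei and Vu, 2015; Kumar et al., 2026) and under adversarial perturbations (d'Orsi et al., 2020). Entries missing uniformly at random can also be handled (Lee et al., 2022).

Lee, Song and Honorio (2023) posed the problem for a deterministic pattern and a matrix of unrestricted rank, and asked which properties of the observation graph make it solvable. They fill the missing entries with zeros and solve an $\ell_1$-penalized semidefinite program (SDP). Their sufficient condition requires the graph induced on the support to have large algebraic connectivity and small irregularity. They give no converse, and they point out that the condition cannot be checked without knowing the support.

Other work on deterministic patterns mostly concerns low-rank matrices. Expanders permit completion (Heiman et al., 2014; Bhojanapalli and Jain, 2014), and general patterns permit weighted error bounds (Foucart et al., 2021). Cosse and Demanet (2021) prove stability of rank-one completion whenever the completion is unique. Zhang et al. (2022) prove a $\sin\Theta$ theorem for incoherent matrices with few unusable entries per row. To our knowledge, no efficient method was known to be near-optimal for every pattern and every eigenvector.

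The difficulty is that the rest of the spectrum can imitate the leading component on the observed entries. If some rows of that component can be completed to a matrix of small norm, the data cannot tell whether those rows belong to the support.

Our main contribution is to show that this is the only obstruction, even for polynomial-time algorithms. Let $h(\tau)$ be the largest number of rows that can be concealed in this way within norm $\tau$. We recover the support with at most $2h(5\kappa)$ errors (Theorem 1), while $h(\kappa)/2$ errors are unavoidable (Theorem 3). The algorithm also outputs a valid error bound. We then recover the magnitudes of all the loadings as accurately as the pattern allows, up to a logarithmic factor in $\kappa$ (Theorem 2).

This characterization reverses the usual advice about patterns. For a flat eigenvector with $s$ nonzero entries and a $D$-regular pattern on its support, disjoint cliques tolerate $\kappa/\lambda_1$ of order $D/s$. Ramanujan graphs tolerate only order $\sqrt D/s$.

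Our algorithms avoid fitting the best rank-one matrix to the observed entries. We show that this fit is NP-hard to approximate within any constant factor (Theorem 4).

**Paper Organization.** Section 2 defines the problem, and Section 3 gives the algorithms and graph quantities. Section 4 states the results, and Section 5 evaluates them on examples. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $|v|$ for the entrywise absolute value, and $\circ$ for the Hadamard product. The $i$-th row of $Z$, viewed as a vector, is $Z_i$. The coordinate projection onto $U\subseteq[d]$ is $P_U$. The letter $C$ denotes absolute constants.

## 2 Problem Definition

**Sparse Principal Component.** Let $M^*\in\mathbb R^{d\times d}$ be symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and $\lambda_1>0$. Let $u$ be its leading unit eigenvector. Put $x=\sqrt{\lambda_1}\,u$, $J=\operatorname{supp}(x)$ and $s=|J|$.

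**Incomplete and Noisy Observation.** Let $\Omega\subseteq[d]\times[d]$ be any symmetric set. It defines a graph $\mathcal G$, possibly with loops, with adjacency matrix $A_{\mathcal G}$. We observe $M=A_{\mathcal G}\circ(M^*+N)$, where $N$ is symmetric noise. We are given a positive number
$$\kappa\ \ge\ \max_{k\ge2}|\lambda_k|+\|A_{\mathcal G}\circ N\|. \tag{1}$$
It follows that
$$M=A_{\mathcal G}\circ(xx^\top+B)\quad\text{for some symmetric }B\text{ with }\|B\|\le\kappa. \tag{2}$$
Our upper bounds use only (2).

**Goal.** We want to estimate $J$ and $|x|$ as accurately as the particular pair $(\mathcal G,x)$ permits.

**Applications.** A covariance matrix assembled from sites that hold different features is observed on a union of cliques and is usually of full rank. Measurements below a detection limit go missing because of their values. The model covers both, since $\Omega$ may depend on $M^*$.

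## 3 Methods

**SDP Algorithm for the Support.** The rows outside $J$ have a joint completion of norm at most $\kappa$. We search fractionally for the largest set of rows with this property. Over $\pi\in[0,1]^d$ and $V\in\mathbb R^{d\times d}$, solve
$$
\max\ \sum_i\pi_i\quad\text{s.t.}\quad V_{ij}=\pi_iM_{ij}\ \text{ on }\Omega,\qquad \|V_i\|\le\kappa\pi_i,\qquad
\begin{pmatrix}\operatorname{diag}(\pi)&V\\V^\top&\kappa^2I\end{pmatrix}\succeq0. \tag{3}
$$
The greedy procedure of Lemma 1 (Appendix A) rounds the solution to a set of at least $\sum_i\pi_i$ rows. Our estimate $\hat J$ is the complement of that set.

To certify the estimate, solve (3) again with $\pi_i=0$ imposed for $i\notin\hat J$. Call the optimal value $\hat e$.

**SDP Algorithm for the Loadings.** Suppose we are also given $\Lambda\ge\max\{\|x\|^2,\kappa\}$. Define
$$\eta=\frac{\kappa}{3\sqrt{d\Lambda}},\qquad m=\lceil\sqrt\Lambda/\eta\rceil,\qquad \Gamma=\{\pm\eta,\pm2\eta,\dots,\pm m\eta\}.$$
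Find probability vectors $\pi_1,\dots,\pi_d$ on $\Gamma$ and symmetric matrices $\Pi,Y$ indexed by $[d]\times\Gamma$ such that
$$
\begin{gathered}
\Pi\succeq0,\qquad \Pi_{ia,jb}\ge0,\qquad \Pi_{ia,ib}=\pi_i(a)\mathbf 1\{a=b\},\qquad \sum_b\Pi_{ia,jb}=\pi_i(a),\\
Y_{ia,jb}=\Pi_{ia,jb}\,(M_{ij}-ab)\quad\text{for }(i,j)\in\Omega,\\
-2\kappa D_\pi\preceq Y\preceq2\kappa D_\pi,\qquad \sum_{i,a}\pi_i(a)a^2\le\Lambda+\kappa.
\end{gathered} \tag{4}
$$
Here $D_\pi$ is diagonal with entries $\pi_i(a)$. Round by taking geometric means,
$$\tilde w_i=\exp\Big(\sum_a\pi_i(a)\log|a|\Big).$$
The output $w$ is $P_{\hat J}\tilde w$, scaled down to squared norm $\Lambda$ if it exceeds that value.

As is customary, we count these SDPs, whose variables are bounded, as solvable in time polynomial in their size, and we ignore numerical error. Neither estimator needs $s$.

**Graph Properties.** The following quantities describe what a pattern can hide.

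**Definition 1 (Completion Norm).** For a real or complex matrix $Z$, let
$$\|Z\|_{\mathcal G}=\min\{\|Y\|:\ Y_{ij}=Z_{ij}\text{ for all }(i,j)\in\Omega\}.$$

This seminorm is classical in operator theory (Parrott, 1978). Since $\Omega$ is symmetric, a real symmetric $Z$ has a real symmetric minimizer. Thus (2) says that $\|M-xx^\top\|_{\mathcal G}\le\kappa$.

**Definition 2 (Concealment Number).** A set $U\subseteq J$ is *$\tau$-concealable* if $\|P_Uxx^\top\|_{\mathcal G}\le\tau$. The largest size of such a set is $h(\tau)$. Its relaxation $\vartheta(\tau)$ is the value of (3) on the index set $J$, with $xx^\top$ and $\tau$ in place of $M$ and $\kappa$.

Both numbers depend only on $|x|$ and the induced graph $\mathcal G_{J,J}$. Subsets of concealable sets are concealable.

**Definition 3 (Local Modulus).** For a pseudometric $\ell$ on nonnegative vectors, let
$$\omega_\ell(\tau)=\sup\big\{\ell(v,|x|):\ v\ge0,\ |\operatorname{supp}v|\le s,\ \|v\|^2\le\Lambda,\ \|vv^\top-|x||x|^\top\|_{\mathcal G}\le\tau\big\}.$$

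Measuring an instance by its hardest alternative follows Donoho and Liu (1991) and Cai and Low (2015).

## 4 Main Results

The theorems hold for every graph $\mathcal G$.

**Theorem 1 (Support).** *Under (2), $\hat J$ and $\hat e$ are computed in polynomial time, and the following hold.*

*(a) $|\hat J|\le s$ and $|\hat J\triangle J|\le2h(5\kappa)$.*

*(b) The number of false selections is at most $\hat e$, and*
$$|\hat J\triangle J|\ \le\ s-|\hat J|+2\hat e\ \le\ 4h(5\kappa).$$

*(c) $h(\tau)\le\vartheta(\tau)\le h(4\tau)$ for every $\tau>0$.*

Part (b) supplies the check sought by Lee et al. (2023). An analyst who knows the size of the support, but not its location, can compute an error bound that is itself near-optimal. Part (c) makes the difficulty of an instance computable.

**Theorem 2 (Loadings).** *Under (2), the vector $w\ge0$ is computed in time polynomial in $d$ and $\Lambda/\kappa$. It has support $\hat J$, and*
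$$\big\|ww^\top-|x||x|^\top\big\|_{\mathcal G}\le L\kappa,\qquad L=C\log(2d\Lambda/\kappa).$$
*Consequently $\ell(w,|x|)\le\omega_\ell(L\kappa)$ for every pseudometric $\ell$.*

The same output therefore serves for Euclidean error, entrywise error and the error in any single loading. If the eigenvector is nonnegative, as for a matrix with positive entries, then $w$ estimates $x$ itself.

The matching lower bounds apply to all estimators, including randomized and inefficient ones.

**Theorem 3 (Lower Bounds).** *Fix $x$ and $\kappa$.*

*(a) There are a vector $x'$ supported inside $J$ and an observation $M$ that satisfies (2) for both $x$ and $x'$, such that every support estimator makes at least $h(\kappa)/2$ expected errors for one of the two.*

*(b) For every $r<\omega_\ell(2\kappa)$, the same holds for estimating absolute loadings, with expected loss at least $r/2$. Here $x'$ has at most $s$ nonzero entries and $\|x'\|^2\le\Lambda$.*

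*(c) Assume (1). Suppose that, for some $\gamma>0$,*
$$\sum_{j:(i,j)\notin\Omega}u_j^2\ge\gamma\ \text{ for all }i,\qquad \max_ju_j^2\le\gamma/4,\qquad \lambda_1\ge176\kappa/\sqrt\gamma.$$
*Then there is a symmetric matrix $M'$ that equals $M^*$ on $\Omega$, has leading eigenvalue at least $\lambda_1/3$, and has all other eigenvalues at most $33\kappa/\sqrt\gamma$ in absolute value. Its leading eigenvector is supported inside $J$ and vanishes on at least $\gamma h(5\kappa)/4$ elements of $J$.*

Parts (a) and (b) treat $B$ as an arbitrary perturbation. Part (c) concerns exact eigenvectors and needs no noise. When each row misses a constant share of the energy of $u$, any errors made by our algorithm are matched, up to a constant factor, by a true ambiguity in the observed entries.

For exact recovery, observe that $h(\tau)=0$ precisely when $\tau$ is smaller than
$$\tau_0=\min_{i\in J}\ |x_i|\Big(\sum_{j:(i,j)\in\Omega}x_j^2\Big)^{1/2}.$$
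In model (2), we therefore get $\hat J=J$ when $5\kappa<\tau_0$, and exact recovery is impossible when $\kappa\ge\tau_0$. This end of the range can also be reached by thresholding row norms. The substance of Theorem 1 lies beyond it, where rows can be detected only in groups.

**Remark 1.** The proofs of Theorem 1 and Theorem 3(a) remain valid when $xx^\top$ is replaced by any symmetric matrix whose nonzero rows are indexed by $J$. They therefore cover sparse principal subspaces of any dimension.

**Proof Technique.** Program (3) resembles the packing SDPs of robust mean estimation (Cheng et al., 2019), but the rows being weighted are themselves unknown. It is convex because it stores each completed row multiplied by its weight. We round it with the barrier method of Batson et al. (2012), in the weighted one-sided form used for column selection by Youssef (2014).

Program (4) adds a spectral constraint to the basic SDP for constraint satisfaction (Raghavendra, 2008). That constraint bounds the residual even after it is multiplied by bounded functions of the labels. Fourier integration then lets us pass to logarithms, where rank-one structure is linear and survives averaging. To pass back, we use an arithmetic–geometric mean inequality for Schur multipliers. It rests on the positive definiteness of $\operatorname{sech}$, as in Bhatia and Parthasarathy (2000).

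### 4.1 By-products

Consider minimizing $\|M-vv^\top\|_{\mathcal G}$ over real vectors $v$. Completions with small singular values have been studied for triangular patterns (Gohberg et al., 1992). Gillis and Glineur (2011) showed that the Frobenius-norm problem is NP-hard to solve to high accuracy. For the spectral norm and general patterns, we prove the following.

**Theorem 4.** *(a) If some $v\ge0$ with $\|v\|^2\le\Lambda$ has $\|M-vv^\top\|_{\mathcal G}\le\kappa\le\Lambda$, then the output of Theorem 2 has $\|M-ww^\top\|_{\mathcal G}\le(L+1)\kappa$.*

*(b) For every constant $K>2$, it is NP-hard to distinguish whether some real $v$ has $\|M-vv^\top\|_{\mathcal G}\le2$ or every real $v$ has $\|M-vv^\top\|_{\mathcal G}>K$. This holds even if the entries of $M$ are bounded by a constant and, in the first case, $|v|$ is given.*

The support can thus be recovered at a constant-factor loss, although a rank-one fit cannot be found at any constant-factor loss unless $\mathrm P=\mathrm{NP}$.

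### 4.2 Choice of the Tuning Parameter

Any $\kappa$ satisfying (1) is valid. Suppose $\Omega$ is fixed and the noise entries on and above the diagonal are independent, symmetric about zero and $\sigma$-sub-Gaussian. Lee et al. (2023, Appendix B) show that
$$\|A_{\mathcal G}\circ N\|\le2\sigma\sqrt{\Delta_{\max}\log d}$$
with probability at least $1-2/d$, where $\Delta_{\max}$ is the maximum degree. One may add this quantity to a bound on the non-leading eigenvalues. Some prior bound on those eigenvalues is necessary, since every observation is consistent with $x=0$ at level $\|M\|_{\mathcal G}$.

## 5 Examples

Let the eigenvector be flat, so that $x_i^2=\lambda_1/s$ on $J$. Define
$$\Theta=\min\{\|Y\|:\ Y\in\mathbb R^{J\times J},\ Y_{ij}=1\text{ on the edges of }\mathcal G_{J,J}\}.$$
Haemers (2001) introduced this analogue of the theta function of Lovász (1979) to bound the size of bicliques.

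**Corollary 1.** *Suppose $\mathcal G_{J,J}$ has at least one edge.*

*(i) If $\kappa/\lambda_1\ge\Theta/s$, then $h(\kappa)=s$.*

*(ii) If $\mathcal G_{J,J}$ is vertex-transitive, then*
$$\frac{|\hat J\triangle J|}{s}\le50\Big(\frac{\kappa}{\lambda_1}\cdot\frac s\Theta\Big)^2.$$

*(iii) Suppose the adjacency matrix $A$ of $\mathcal G_{J,J}$ has all row sums equal to $D\le s/2$, and put $\psi=\|A-\frac Ds\mathbf 1\mathbf 1^\top\|$. Then $\sqrt D\le\Theta\le\min\{D,2\psi\}$.*

For complete observation, $\Theta=s$ and (ii) gives the Davis–Kahan rate. The two extremes among $D$-regular patterns are as follows.

| Pattern on $J$ | Algebraic connectivity | $\Theta$ | Critical order of $\kappa/\lambda_1$ |
|---|---|---|---|
| Disjoint cliques with loops | $0$ | $D$ | $D/s$ |
| Non-bipartite Ramanujan graph | at least $D-2\sqrt D$ | between $\sqrt D$ and $4\sqrt D$ | $\sqrt D/s$ |

On regular graphs, $\psi$ is exactly the irregularity of Lee et al. (2023). Small irregularity therefore forces small $\Theta$ and makes the support easy to conceal. This does not contradict their theorem. These graphs have $\psi\ge1$, which violates their sufficient condition once $s$ is large.

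## 6 Concluding Remarks

We determined the optimal support error for every pattern and every eigenvector, up to constant factors in the error and in $\kappa$, and attained it in polynomial time. For the absolute loadings, the factor in $\kappa$ is logarithmic.

Our optimality statements concern a single worst-case bound $\kappa$. One may do better when independent noise dominates (1), or when separate bounds on the blocks of $M^*$ are available, as in Lee et al. (2023). We do not know whether the logarithm in Theorem 2 is necessary, or whether its running time can be made polynomial in $d$ and $\log(\Lambda/\kappa)$. Theorem 4 also leaves open whether the signs of the loadings can be fitted at a polylogarithmic loss.

## Appendix A. Proof of Theorem 1

Multiplying by a coordinate projection or a diagonal sign matrix, on either side, does not increase $\|\cdot\|_{\mathcal G}$. We use this throughout the appendices.

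### Step 1: Rounding

**Lemma 1.** *Given a feasible point $(\pi,V)$ of (3), one can find in polynomial time a set $U\subseteq\operatorname{supp}\pi$ with $|U|\ge\sum_i\pi_i$ and $\|P_UM\|_{\mathcal G}\le4\kappa$.*

*Proof.* For $\pi_i>0$, put $y_i=V_i/(\kappa\pi_i)$. Then $\kappa y_i$ agrees with the observed part of row $i$, and $\|y_i\|\le1$. Taking a Schur complement gives $\sum_i\pi_iy_iy_i^\top\preceq I$. It suffices to find $U$ of the required size with $\sum_{i\in U}y_iy_i^\top\preceq14I$.

Include every index with $\pi_i\ge1/2$. These contribute at most $2I$, and their number is at least their total weight.

Call the other indices of $\operatorname{supp}\pi$ light. Put $p=\sum_{\rm light}\pi_i$ and $\Sigma=\sum_{\rm light}\pi_iy_iy_i^\top$, so that $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le p$. We must choose $\lceil p\rceil$ light indices that contribute at most $12I$. This is immediate if $p\le1$ or $\Sigma=0$.

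Otherwise choose them one at a time. Let $S$ be the sum of $y_iy_i^\top$ over the light indices chosen so far. We maintain
$$S\prec bI,\qquad \Phi(S,b):=\operatorname{tr}\big(\Sigma(bI-S)^{-1}\big)\le p/4,$$
starting from $S=0$ and $b=4$. Each step increases $b$ by $\delta=4/p$.

For one step, put $Q=((b+\delta)I-S)^{-1}$ and
$$F(y)=\frac{y^\top Q\Sigma Qy}{\delta\operatorname{tr}(\Sigma Q^2)}+y^\top Qy.$$
Since $\Sigma\preceq I$, we have $\operatorname{tr}(\Sigma Q\Sigma Q)\le\operatorname{tr}(\Sigma Q^2)$. Hence
$$\sum_{\rm light}\pi_iF(y_i)\le1/\delta+\Phi(S,b)\le p/2.$$
Fewer than $p$ light indices have been used, so the unused ones have total weight greater than $p/2$. One of them therefore has $F(y_i)<1$. Choose it, and write $y=y_i$.

Since $y^\top Qy<1$, we have $S+yy^\top\prec(b+\delta)I$. The Sherman–Morrison formula and the resolvent identity give
$$
\Phi(S+yy^\top,b+\delta)=\operatorname{tr}(\Sigma Q)+\frac{y^\top Q\Sigma Qy}{1-y^\top Qy}
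\le\operatorname{tr}(\Sigma Q)+\delta\operatorname{tr}(\Sigma Q^2)\le\Phi(S,b).
$$
After $\lceil p\rceil$ steps, $b=4+4\lceil p\rceil/p\le12$. ∎

For any set $U$ produced by Lemma 1, (2) gives $\|P_Uxx^\top\|_{\mathcal G}\le5\kappa$. Therefore
$$|U\cap J|\le h(5\kappa). \tag{5}$$

### Step 2: Final Result

For every $W\subseteq J^c$, the pair $(\mathbf 1_W,P_WB)$ is feasible for (3).

(a) Taking $W=J^c$ shows that the optimal value is at least $d-s$. Hence $|\hat J|\le s$. By (5), $|\hat J\setminus J|\le|J\setminus\hat J|\le h(5\kappa)$.

(b) Taking $W=\hat J\setminus J$ gives $\hat e\ge|\hat J\setminus J|$. Any feasible point remains feasible when its weights and rows outside $J$ are set to zero. By Lemma 1 and (5), its total weight on $J$ is thus at most $h(5\kappa)$. Hence $\hat e\le|\hat J\setminus J|+h(5\kappa)$. Combine these bounds with (a) and the identity
$$|\hat J\triangle J|=s-|\hat J|+2|\hat J\setminus J|.$$

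(c) Let $Y$ complete $P_Uxx^\top$ with $\|Y\|\le\tau$. Then $(\mathbf 1_U,P_UY)$, restricted to $J$, is feasible for the program defining $\vartheta(\tau)$. This proves the first inequality. Lemma 1, applied to that program, proves the second. ∎

## Appendix B. Proof of Theorem 2

Call a complex matrix $K$ a *contraction* if $\|K\circ Z\|\le\|Z\|$ for all $Z$. Then also $\|K\circ Z\|_{\mathcal G}\le\|Z\|_{\mathcal G}$. Contractions form a compact convex set that is closed under Hadamard products.

Put $R=2\log m\ge2$. For a function $g$, let $\|g\|_R$ be the infimum of the total variation of complex measures $\mu$ such that
$$g(t)=\int e^{\mathrm i\xi t}\,d\mu(\xi)\qquad\text{for }|t|\le R.$$
Scalar functions are applied to matrices entrywise.

### Step 1: Feasibility

Choose $z\in\Gamma^d$ with $|z_i-x_i|\le\eta$ for all $i$. Then $\|z-x\|\le\kappa/(3\sqrt\Lambda)$, so
$$\|zz^\top-xx^\top\|\le\kappa,\qquad \big\||z||z|^\top-|x||x|^\top\big\|\le\kappa,\qquad \|z\|^2\le\Lambda+\kappa. \tag{6}$$
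Put $e_{ia}=\mathbf 1\{a=z_i\}$. Program (4) is satisfied by $\pi_i(a)=e_{ia}$, $\Pi=ee^\top$ and
$$Y_{ia,jb}=e_{ia}e_{jb}\,(B+xx^\top-zz^\top)_{ij}.$$

Now fix any solution of (4). For each $(i,j)$, the numbers $\Pi_{ia,jb}$ form a distribution on pairs $(a,b)$ with marginals $\pi_i$ and $\pi_j$. Write $\mathsf E[F]$ for the $d\times d$ matrix whose $(i,j)$ entry is the expectation of $F=F(i,j,a,b)$ under this distribution. Define
$$t=\log\Big|\frac{ab}{z_iz_j}\Big|,\qquad \varepsilon=\operatorname{sign}\frac{ab}{z_iz_j},\qquad T=|z||z|^\top,\qquad W=\tilde w\tilde w^\top,\qquad \bar t=\mathsf E[t].$$
Then $|t|\le R$ and $W=T\circ e^{\bar t}$. Moreover, $\bar t_{ij}=\alpha_i+\alpha_j$ with $\alpha_i=\log(\tilde w_i/|z_i|)$. Each matrix $e^{\mathrm i\xi\bar t}$ is therefore a contraction by Lemma 2. Integrating over $\xi$ gives
$$\|g(\bar t)\circ Z\|_{\mathcal G}\le\|g\|_R\,\|Z\|_{\mathcal G}. \tag{7}$$

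### Step 2: Bounding Modulated Residuals

Let $f_i:\Gamma\to\mathbb C$ satisfy $|f_i|\le1$, and abbreviate $f=f_i(a)f_j(b)$.

Write $\Pi$ as the Gram matrix of real vectors $v_{ia}$, and put $p_i=\sum_af_i(a)v_{ia}$. For fixed $i$, the $v_{ia}$ are orthogonal with squared norms $\pi_i(a)$, so $\|p_i\|\le1$. Since $\mathsf E[f]_{ij}=p_i^\top p_j$, Lemma 2 shows that $\mathsf E[f]$ is a contraction.

Next, let $F$ be the matrix with entries $F_{ia,j}=f_i(a)\mathbf 1\{i=j\}$. Then $\|D_\pi^{1/2}F\|\le1$. The spectral constraint in (4) lets us write $Y=D_\pi^{1/2}Y'D_\pi^{1/2}$ with $\|Y'\|\le2\kappa$, so $\|F^\top YF\|\le2\kappa$. On $\Omega$,
$$\mathsf E[f\cdot(ab-z_iz_j)]=\mathsf E[f]\circ(M-zz^\top)-F^\top YF.$$
The left side therefore has completion norm at most $4\kappa$.

Take first $f_i(a)=\operatorname{sign}(z_i)|a/z_i|^{\mathrm i\xi}$ and then $f_i(a)=\operatorname{sign}(a)|a/z_i|^{\mathrm i\xi}$. For every real $\xi$, this gives
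$$\|T\circ\mathsf E[e^{\mathrm i\xi t}(\varepsilon e^t-1)]\|_{\mathcal G}\le4\kappa,\qquad \|T\circ\mathsf E[e^{\mathrm i\xi t}(e^t-\varepsilon)]\|_{\mathcal G}\le4\kappa.$$
With $\rho(t)=1/(1+e^t)$, the sign is eliminated by the identity
$$e^t-1=\rho(t)(\varepsilon e^t-1)+(1-\rho(t))(e^t-\varepsilon).$$
Integrating over $\xi$, we obtain for every $g$
$$\|T\circ\mathsf E[g(t)(e^t-1)]\|_{\mathcal G}\le4\kappa\big(\|g\rho\|_R+\|g(1-\rho)\|_R\big). \tag{8}$$

We use (8) twice. For $g(t)=t/(e^t-1)$, the functions $g\rho=t/(e^{2t}-1)$ and $g(1-\rho)=t/(2\sinh t)$ are Lipschitz on $\mathbb R$. Lemma 4(c) gives
$$\|T\circ\bar t\|_{\mathcal G}\le CR\kappa. \tag{9}$$

For $g(t)=e^{\mathrm i\xi t}$, multiplication by $g$ preserves $\|\cdot\|_R$. Let $K_\xi=\mathsf E[e^{\mathrm i\xi t}]$, which is a contraction. Lemma 4(b), applied to $\rho$ and $1-\rho$, gives
$$\|T\circ\mathsf E[e^{\mathrm i\xi t}e^t]-T\circ K_\xi\|_{\mathcal G}\le CR^{1/4}\kappa\qquad\text{for every }\xi. \tag{10}$$

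### Step 3: Controlling the Geometric Mean

Bound (9) is insufficient where $\bar t$ is large and positive. To handle those entries, we show that some contraction $K$ satisfies
$$\|W-K\circ T\|_{\mathcal G}\le CR^{1/4}\kappa. \tag{11}$$

Let $n$ be a power of two. For each $(i,j)$, apply Lemma 5 to $n$ independent copies of $t$ and take expectations. With powers and products taken entrywise,
$$
T\circ\big(\mathsf E[e^{t/n}]\big)^{n}=\frac1n\sum_{l=1}^n\int T\circ\mathsf E[e^{\mathrm i\xi_lt}e^t]\circ\prod_{k\ne l}K_{\xi_k}\ d\mu_l(\xi).
$$
By (10), the right side is within $CR^{1/4}\kappa$ of $K^{(n)}\circ T$ in completion norm, where
$$K^{(n)}=\frac1n\sum_{l=1}^n\int\prod_{k=1}^nK_{\xi_k}\,d\mu_l(\xi)$$
is a contraction. As $n\to\infty$, the left side tends to $T\circ e^{\bar t}=W$. A subsequential limit of $K^{(n)}$ satisfies (11).

### Step 4: Final Result

Let $\chi$ equal $0$ on $(-\infty,1]$, equal $1$ on $[2,\infty)$, and be linear in between. Put
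$$g_1(t)=(1-\chi(t))\frac{e^t-1}{t},\qquad g_2(t)=\chi(t)(1-e^{-t}).$$
Lemma 4 gives $\|g_1\|_R\le C$ and $\|g_2\|_R\le CR^{1/4}$. Since $e^t-1=tg_1(t)+e^tg_2(t)$,
$$W-T=g_1(\bar t)\circ T\circ\bar t+Z,\qquad Z:=g_2(\bar t)\circ W.$$
By (7) and (9), the first term has completion norm at most $CR\kappa$.

Put $g_3(t)=e^{-1}e^{-|t-1|}$. It equals $e^{-t}$ wherever $g_2\ne0$. Also $\|g_3\|_R\le e^{-1}$, because $e^{-|t|}$ is a characteristic function. Hence
$$Z=g_2(\bar t)\circ(W-K\circ T)+K\circ g_3(\bar t)\circ Z.$$
By (7) and (11), $\|Z\|_{\mathcal G}\le CR^{1/2}\kappa+e^{-1}\|Z\|_{\mathcal G}$. We conclude that $\|W-T\|_{\mathcal G}\le CR\kappa$. By (6), the same bound holds with $|x||x|^\top$ in place of $T$.

Multiplying by $P_{\hat J}$ on both sides preserves this bound. The set $J\setminus\hat J$ is $5\kappa$-concealable, so by Lemma 3 the projection changes $|x||x|^\top$ by at most $10\kappa$ in completion norm. Jensen's inequality gives $\|\tilde w\|^2\le\Lambda+\kappa$, so the final rescaling costs at most $\kappa$.

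Since $R\le C\log(2d\Lambda/\kappa)$, the stated bound follows. The vector $w$ is admissible in Definition 3 because $|\hat J|\le s$. ∎

## Appendix C. Proof of Theorem 3

Suppose $\|x'x'^\top-xx^\top\|_{\mathcal G}\le2\kappa$, and let $Y$ be a symmetric completion of this difference with $\|Y\|\le2\kappa$. The observation
$$A_{\mathcal G}\circ(xx^\top+Y/2)=A_{\mathcal G}\circ(x'x'^\top-Y/2)$$
satisfies (2) for both vectors. By the triangle inequality, every estimator has expected loss at least half the distance between the two targets for one of them.

For (a), take $x'=P_{J\setminus U}x$, where $U$ is a largest $\kappa$-concealable set, and apply Lemma 3.

For (b), take $v$ admissible for $\omega_\ell(2\kappa)$ with $\ell(v,|x|)>r$. Put $x'_i=\operatorname{sign}(x_i)v_i$, with $\operatorname{sign}(0)=1$.

For (c), take a largest $5\kappa$-concealable set. Let $U$ consist of its $\lceil\gamma h(5\kappa)/4\rceil$ elements with the smallest $u_i^2$. Then $\sum_{i\in U}u_i^2\le\gamma/4+\max_ju_j^2\le\gamma/2$.

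Put $S=J\setminus U$, $x'=P_Sx$, $u'=x'/\|x'\|$ and $\beta=11\kappa$. By (1) and Lemma 3, there is a symmetric $B'$ with $\|B'\|\le\beta$ such that $x'x'^\top+B'=M^*$ on $\Omega$.

Let $(\lambda',v)$ be a leading unit eigenpair of $x'x'^\top+P_SB'P_S$, with $v^\top u'\ge0$. Since $\lambda_1\ge16\beta/\sqrt\gamma$ and $\gamma\le1$,
$$\lambda'\ge\lambda_1/2-\beta\ge\max\{\lambda_1/3,\ 7\beta/\sqrt\gamma\}.$$
In particular, $v$ is supported in $S$. The eigenvalue equation shows that the component of $v$ orthogonal to $u'$ has norm at most $\beta/\lambda'$. Hence $\|v-u'\|\le\sqrt{2\gamma}/7$.

Let $Q_i$ project onto the columns missing from row $i$. We have $\|Q_iu'\|\ge\sqrt{\gamma/2}$, and therefore $\|Q_iv\|\ge\sqrt\gamma/2$. Put $r=P_{S^c}B'v$, and define a matrix $E$ by its rows,
$$E_i=-r_i\,\frac{Q_iv}{\|Q_iv\|^2}.$$
It is supported on the missing entries of $S^c\times S$, and it satisfies $Ev=-r$ and $E^\top v=0$. Bounding by the Frobenius norm gives $\|E+E^\top\|=\|E\|\le2\beta/\sqrt\gamma$.

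The matrix $M'=x'x'^\top+B'+E+E^\top$ equals $M^*$ on $\Omega$ and satisfies $M'v=\lambda'v$. By Weyl's inequality, all its eigenvalues except the largest have absolute value at most $3\beta/\sqrt\gamma<\lambda'$. Thus $v$ is its leading eigenvector, and $v$ vanishes on $U$. ∎

## Appendix D. Proof of Theorem 4

Part (a) follows from Theorem 2 with $x=v$. For (b), we use two published results.

- **Label Cover** (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $p_e:[q]\to[q]$ on each edge $e=(c,c')$. A labeling $l$ satisfies $e$ if $p_e(l_c)=l_{c'}$. For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies a $\delta$ fraction of the edges.
- **Bounded sensitivity** (Simon, 1983). For every $k$ there is a number $j(k)$ with the following property. If at each input at most $k$ single-coordinate flips change the value of a Boolean function, then the function depends on at most $j(k)$ coordinates.

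The decoding follows the junta argument of Austrin et al. (2017). Assume without loss of generality that $K$ is an integer. Take $\delta=1/j(K^2)$ and $H=K+1$.

Create an index $n=(c,y)$ for every vertex $c$ and every $y\in\{\pm1\}^q$. Call $(c,y)$ and $(c,y')$ neighbors if $y$ and $y'$ differ in one coordinate. Add an index $n^\circ$ for every $n$, and an index $[n,n']$ for every ordered pair of neighbors. Writing $y^e=(y_{p_e(1)},\dots,y_{p_e(q)})$, observe the following entries and their transposes:
$$
\begin{gathered}
M_{(c,y),(c,-y)}=-H^4,\qquad M_{(c',y),(c,y^e)}=H^4\quad\text{for }e=(c,c'),\\
M_{n,n^\circ}=H,\qquad M_{n',[n,n']}=H^3,\qquad M_{n^\circ,[n,n']}=1.
\end{gathered}
$$

Suppose $l$ satisfies all edges. Put $f(c,y)=y_{l_c}$ and
$$v_n=H^2f(n),\qquad v_{n^\circ}=f(n)/H,\qquad v_{[n,n']}=Hf(n').$$
On $\Omega$, the residual $M-vv^\top$ vanishes except at one pair $\{n^\circ,[n,n']\}$ for each $n$, where it equals $2$. These pairs form a matching, so $\|M-vv^\top\|_{\mathcal G}\le2$. The vector $|v|$ does not depend on $l$.

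Conversely, suppose $\|M-vv^\top\|_{\mathcal G}\le K$. The observed part of each residual row then has Euclidean norm at most $K$. Every observed entry of magnitude at least $H$ is therefore fitted with the correct sign. The functions $f_c(y)=\operatorname{sign}v_{(c,y)}$ are thus odd and satisfy $f_{c'}(y)=f_c(y^e)$. Also, $v_{n^\circ}$ has the sign of $v_n$, and $v_{[n,n']}$ has the sign of $v_{n'}$.

Each neighbor of $n$ with the opposite sign contributes a residual of at least $1$ to row $n^\circ$. There are at most $K^2$ such neighbors. Hence each $f_c$ depends on at most $j(K^2)$ coordinates, and on at least one because it is odd.

Label each vertex independently with a uniformly random coordinate on which its function depends. If $f_{c'}$ depends on coordinate $b$, then $f_c$ depends on some coordinate in $p_e^{-1}(b)$. Each edge is thus satisfied with probability at least $\delta$, so some labeling satisfies a $\delta$ fraction of the edges. ∎

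## Appendix E. Proof of Corollary 1

We may assume $x\ge0$. Then $\|xx^\top\|_{\mathcal G}=\lambda_1\Theta/s$, which proves (i).

For (ii), average an optimal solution for $\vartheta(\tau)$ over the automorphisms of $\mathcal G_{J,J}$. By convexity the result is feasible, and all its weights equal $p=\vartheta(\tau)/s$. If $p>0$, then $V/p$ completes $xx^\top$ with norm at most $\tau/\sqrt p$. Hence $\vartheta(\tau)\le s\tau^2/\|xx^\top\|_{\mathcal G}^2$. Apply Theorem 1 with $\tau=5\kappa$.

For (iii), every row of an admissible $Y$ has norm at least $\sqrt D$. The matrices $A$ and $\frac{s}{s-D}\big(A-\frac Ds\mathbf 1\mathbf 1^\top\big)$ are both admissible, which gives the upper bounds. ∎

## Appendix F. Auxiliary Lemmas

**Lemma 2 (Schur).** *If $K_{ij}=p_i^\top p_j$ for complex vectors with $\|p_i\|\le1$, then $\|K\circ Z\|\le\|Z\|$ for all $Z$.*

*Proof.* Let $D_k$ be the diagonal matrix of the $k$-th coordinates of the $p_i$. Then $K\circ Z=\sum_kD_kZD_k$. For unit vectors $y$ and $y'$, Cauchy–Schwarz gives
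$$|y^\top(K\circ Z)y'|\le\|Z\|\sum_k\|D_ky\|\,\|D_ky'\|\le\|Z\|.\qquad∎$$

**Lemma 3.** *If $U$ is $\tau$-concealable and $x'=P_{U^c}x$, then $\|xx^\top-x'x'^\top\|_{\mathcal G}\le2\tau$.*

*Proof.* The difference equals $P_Uxx^\top+P_{U^c}(P_Uxx^\top)^\top$. Since $\Omega$ is symmetric, transposition preserves the completion norm. ∎

**Lemma 4.** *Fix a locally absolutely continuous function $g$ on $\mathbb R$. For $R\ge1$, with constants depending only on $g$:*

*(a) if $g,g'\in L^2$, then $\|g\|_R=O(1)$;*

*(b) if $g$ is bounded and $g'\in L^2$, then $\|g\|_R=O(R^{1/4})$;*

*(c) if $g$ is Lipschitz, then $\|g\|_R=O(R)$.*

*Proof.* In case (a), write $g(t)=\int e^{\mathrm i\xi t}\hat g(\xi)\,d\xi$. Cauchy–Schwarz with weight $c^2+\xi^2$ and Plancherel's identity give
$$\Big(\int|\hat g|\Big)^2\le\frac{c^2\|g\|_{L^2}^2+\|g'\|_{L^2}^2}{2c}.$$
Optimizing over $c>0$ yields the Carlson–Beurling bound $\|g\|_R^2\le\|g\|_{L^2}\|g'\|_{L^2}$.

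In the other two cases, first multiply $g$ by the trapezoid that equals $1$ on $[-R,R]$ and vanishes outside $[-2R,2R]$. The two $L^2$ norms are then $O(R^{1/2})$ and $O(1)$ in case (b). They are $O(R^{3/2})$ and $O(R^{1/2})$ in case (c). ∎

**Lemma 5.** *If $n$ is a power of two, there are probability measures $\mu_1,\dots,\mu_n$ on $\mathbb R^n$ such that, for all real $t_1,\dots,t_n$,*
$$e^{(t_1+\dots+t_n)/n}=\frac1n\sum_{l=1}^ne^{t_l}\int e^{\mathrm i\sum_k\xi_kt_k}\,d\mu_l(\xi).$$

*Proof.* The case $n=1$ is trivial. For larger $n$, let $p$ and $q$ be the averages of the two halves of the variables. Then
$$e^{(p+q)/2}=\tfrac12(e^p+e^q)\operatorname{sech}\tfrac{p-q}{2}.$$
The function $\operatorname{sech}$ is the characteristic function of the hyperbolic secant distribution. So the last factor is a characteristic function of $(t_1,\dots,t_n)$. Expand $e^p$ and $e^q$ by the induction hypothesis, and use that a product of characteristic functions is a characteristic function. ∎
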